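# Lower bounds for smooth liftings of generalized semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Diehl, Houska, Stein and Steuermann used Wolfe duality to lift generalized semi-infinite programs with a convex lower level, $m$ index variables and $s$ index constraints to finite smooth problems. We ask whether some other lifting can be more regular or smaller. For $C^\infty$ data satisfying their lifted Mangasarian–Fromovitz condition, we consider all $C^\infty$ liftings with MFCQ whose auxiliary variables can be chosen locally bounded. The unavoidable rank defect of the active gradients is, in the worst case, exactly $\min\{m,s\}-1$. In particular, such liftings cannot in general achieve LICQ when $m,s\ge2$. For a quadratic problem, we show that the $s+1$ inequalities of the Wolfe lifting are the minimum among all proper polynomial liftings which satisfy MFCQ, have no spurious KKT points, and have a unique minimizer for some linear objective. Finally, we construct a linear semi-infinite program with $C^\infty$ data and a quasiconcave lower level for which no $C^\infty$ lifting satisfies a constraint qualification at all feasible points.

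**Keywords** Semi-infinite optimization · Lifting · Wolfe duality · Constraint qualification · Lower bound · Euler characteristic

## 1 Introduction

This article studies the limits of lifting methods for *generalized semi-infinite programs*

$$\min_x f(x)\quad\text{s.t.}\quad x\in M,\tag{GSIP}$$

where

$$M=\{x\in\mathbb R^n\mid g(x,y)\le0\text{ for all }y\in Y(x)\}$$

and

$$Y(x)=\{y\in\mathbb R^m\mid v_\ell(x,y)\le0,\ 1\le\ell\le s\}.$$

The lower level problem is to maximize $g(x,\cdot)$ over $Y(x)$. Its Lagrangian is $\mathcal L(x,y,\gamma)=g(x,y)-\gamma^{\mathsf T}v(x,y)$. A lifting method writes $M$ as the projection of a set with finitely many constraints.

### 1.1 Existing results

A convex lower level problem can be replaced by its Karush–Kuhn–Tucker (KKT) conditions [17]. The resulting complementarity constraints violate the Mangasarian–Fromovitz constraint qualification (MFCQ) [15]. Diehl, Houska, Stein and Steuermann [7] avoid them with the lifted Wolfe problem

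$$\min_{x,y,\gamma}f(x)\quad\text{s.t.}\quad\mathcal L(x,y,\gamma)\le0,\quad\nabla_y\mathcal L(x,y,\gamma)=0,\quad\gamma\ge0,\tag{LWP}$$

and with a variant LWPC, which also contains $v(x,y)\le0$. Provided that $\mathcal L$ and $\nabla_x\mathcal L$ do not vanish together, they prove three nondegeneracy results.

1. LWP satisfies the linear independence constraint qualification (LICQ) wherever $D_y^2\mathcal L$ is nonsingular [7, Lemma 2.7].
2. LWPC satisfies LICQ at minimizers where LICQ, a second order condition and strict complementarity hold in the lower level [7, Theorem 4.4].
3. Without strict complementarity, LWPC satisfies MFCQ at minimizers where a lifted condition, LMFCQ, holds [7, Theorem 5.4].

Wolfe duality has recently led to a reformulation of pessimistic bilevel programs which can satisfy LICQ as well [18].

The negative results known to us in this area concern particular reformulations [6, 7, 15]. For instance, LWPC violates LICQ in [7, Example 5.1], but LWP satisfies it in the same example.

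Bounds over all liftings are known for linear and conic constraints [9]. Closest in spirit are the bounds of Kaibel and Walter [10] for nondegenerate polyhedral liftings. These results do not allow arbitrary nonlinear equations. Levin, Kileel and Boumal [12] do allow them, and characterize by tangent cones when a parametrization by a manifold has no spurious stationary points. For the set studied in Theorem 3.4 below, their criterion shows that at least one inequality is needed.

### 1.2 Contribution and overview

Section 2 defines liftings and three measures of their quality: the number of inequalities, the excess dimension, and the rank defect of the active gradients.

Section 3 treats nonsingular lower level Hessians. Among proper polynomial liftings with MFCQ, no spurious KKT points and a unique minimizer for some linear objective, LWP has the least possible number of inequalities in the worst case. Among bounded $C^\infty$ liftings with LICQ, its worst case dimension is optimal up to one.

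Section 4 contains the main result. Under LMFCQ, the worst case defect of the best bounded $C^\infty$ lifting with MFCQ is $\min\{m,s\}-1$, and a restriction of LWP attains it. Thus no other lifting of this kind can upgrade MFCQ to LICQ in [7, Theorem 5.4]. Section 5 drops the second order condition, Section 6 drops lower level convexity, and Section 7 concludes.

All our examples are standard semi-infinite programs. The lower bounds for $C^\infty$ liftings use non-analytic data, and Remark 4.9 explains what remains true for polynomial data.

## 2 Liftings and their size

**Definition 2.1** A *lifting* of $M\subset\mathbb R^n$ consists of an open set $U\subset\mathbb R^n\times\mathbb R^p$ and finitely many functions $c_i:U\to\mathbb R$, $i\in E\cup I$, such that $\pi(x,z)=x$ maps

$$Z=\{\zeta=(x,z)\in U\mid c_i(\zeta)=0,\ i\in E,\quad c_i(\zeta)\le0,\ i\in I\}$$

onto $M$. The lifted problem is to minimize $f(x)$ over $Z$. The lifting is

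1. *of class $C^r$* if all $c_i$ are, and *polynomial* if $U=\mathbb R^{n+p}$ and all $c_i$ are polynomials;
2. *bounded* if every compact subset of $M$ is the image of a compact subset of $Z$;
3. *proper* if $Z\cap\pi^{-1}(K)$ is compact for every compact $K\subset\mathbb R^n$.

Let $A(\zeta)=\{i\in E\cup I\mid c_i(\zeta)=0\}$. The *defect* at $\zeta\in Z$ is

$$|A(\zeta)|-\operatorname{rank}Dc_{A(\zeta)}(\zeta),$$

so LICQ means that the defect is zero. MFCQ means that there is no nontrivial relation $\lambda^{\mathsf T}Dc_{A(\zeta)}(\zeta)=0$ with $\lambda_i\ge0$ for $i\in I$. The *excess* of the lifting is $p-|E|$. Under MFCQ it equals $\dim Z-n$.

LWP has $s+1$ inequalities, LWPC has $2s+1$, and both have excess $s$. For upper bounds we use the following setting.

**Assumption 2.2** The functions $g$ and $v_\ell$ are $C^\infty$, and $-g(x,\cdot)$ and $v_\ell(x,\cdot)$ are convex on $\mathbb R^m$. The mapping $Y$ is locally bounded, and each $Y(x)$ has a Slater point.

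Under this assumption LWP is a lifting of $M$ [7, Sect. 2]. Its feasible set contains

$$\mathcal K=\{(x,y,\gamma)\mid x\in M,\ (y,\gamma)\text{ is a lower level KKT pair at }x\}.$$

The Slater condition bounds the multipliers locally. Hence the part of $\mathcal K$ over a compact subset of $M$ is compact and projects onto that subset. Therefore LWP, restricted to any open neighborhood of $\mathcal K$, is a bounded lifting.

In our examples $x=(u,t)\in\mathbb R^d\times\mathbb R$, and $M$ is an epigraph $\operatorname{epi}\varphi=\{(u,t)\mid\varphi(u)\le t\}$. We then write $w=(t,z)\in\mathbb R^{p+1}$. For $J\subset E\cup I$, the set

$$W_J=\{\zeta\in U\mid c_J(\zeta)=0,\ \operatorname{rank}Dc_J(\zeta)=|J|\}$$

is a manifold of codimension $|J|$.

By Sard's theorem [14], the critical values of a $C^r$ map from an $N$-dimensional manifold to $\mathbb R^d$ form a null set if $r\ge\max\{1,N-d+1\}$. The next lemma is an application of a standard type, cf. [16]. Yomdin [20] used results of this kind to show that certain functions are not suprema of smooth families.

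**Lemma 2.3** *Consider a $C^\infty$ lifting of $\operatorname{epi}\varphi$. Almost every $u\in\mathbb R^d$ is* regular *in the following sense: for all $\zeta=(u,w)\in Z$ and $A=A(\zeta)$,*

$$\lambda^{\mathsf T}D_wc_A(\zeta)=0\quad\Longrightarrow\quad\lambda^{\mathsf T}Dc_A(\zeta)=0.$$

*Proof* Almost every $u$ is a regular value of all projections $W_J\to\mathbb R^d$. Given such a $u$ and $\zeta=(u,w)\in Z$, let $J\subset A$ index a basis of the span of the active gradients. Then $\zeta\in W_J$, and the tangent space $\ker Dc_J(\zeta)=\ker Dc_A(\zeta)$ projects onto $\mathbb R^d$. If $\lambda^{\mathsf T}Dc_A(\zeta)=(\nu^{\mathsf T},0)$, this row annihilates the tangent space, so $\nu=0$. □

Over a regular $u$, ranks of active gradients and MFCQ can thus be checked with respect to $w$ alone. The following map allows us to repeat a singularity so often that it also occurs at a regular point.

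**Lemma 2.4** *There is a $C^\infty$ map $h:\mathbb R^d\to\mathbb R^d$ with $\|h\|\le1$ such that*

$$H=\{u\mid h(u)=0,\ \det Dh(u)\ne0\}$$

*lies in $(0,1)^d$ and has a closure of positive measure.*

*Proof* Take a Cantor set $C\subset[0,1]$ of positive measure. For its $j$th bounded gap choose a smooth function $\eta_j$, supported in that gap, with a simple zero and $\|\eta_j\|_{C^j}\le2^{-j}/d$. Then $\eta=\sum_j\eta_j$ is $C^\infty$, and every point of $C$ is a limit of simple zeros of $\eta$. For $h(u)=(\eta(u_1),\dots,\eta(u_d))$ we obtain $C^d\subset\overline H$. □

## 3 Lower bounds in the nondegenerate case

If $D_y^2\mathcal L$ is nonsingular and $\nabla_x\mathcal L\ne0$, then LWP satisfies LICQ, and we ask whether its size can be reduced. Squared slack variables remove all inequalities, but they create new KKT points. For convex $M$, we say that a lifting has *no spurious KKT points* if, for every linear $f$, each KKT point of the lifted problem projects to a minimizer of $f$ on $M$.

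**Example 3.1** Let $d=m=s$, $g(x,y)=u^{\mathsf T}y-\frac12\|y\|^2-t$ and $v(y)=-y$. With $u^+$ denoting the componentwise positive part, the feasible set is

$$M_s=\{(u,t)\mid\tfrac12\|u^+\|^2\le t\}.$$

It is convex and has a $C^1$ boundary. The feasible set of LWP is the convex set

$$\{(u,t,y,\gamma)\mid y=u+\gamma,\ \gamma\ge0,\ \tfrac12\|y\|^2\le t\}.$$

Thus LWP is a proper polynomial lifting with LICQ and no spurious KKT points. For $f=t-\sum_iu_i$ it has exactly one minimizer.

We will show that these properties force $s+1$ inequalities. Let $\chi$ be the additive Euler characteristic of semialgebraic sets [8, Chap. 4]. It agrees with the usual one on compact sets and vanishes on half-open segments. If all fibers of a semialgebraic map $S\to S'$ have characteristic $\chi_0$, then $\chi(S)=\chi_0\,\chi(S')$. We write $Z_\Sigma=Z\cap\pi^{-1}(\Sigma)$ and $Z_x=Z_{\{x\}}$.

**Lemma 3.2** *Let $M$ be closed and convex. Consider a proper polynomial lifting which satisfies MFCQ on $Z$ and has no spurious KKT points. If some fiber $Z_{\bar x}$ is a single point, then $\chi(Z_x)=1$ for all $x\in\operatorname{int}M$.*

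*Proof* Fix $x^0\in\operatorname{int}M$. We lift the contraction of $M$ towards $x^0$ to a flow on $Z$.

Let $T$ be the linearized cone at $\zeta=(x,z)\in Z$. If a linear function is nonnegative on $\pi T$, then $\zeta$ is a KKT point for it by the Farkas lemma. Hence the function is nonnegative on $M-x$. Since $\pi T$ is a polyhedral cone, this gives

$$M-x\subset\pi T.\tag{1}$$

Choose an MFCQ vector $\delta^0$ at $\zeta$ and $\varepsilon>0$ with $x^0-\varepsilon\pi\delta^0\in M$. By (1), some $\delta^1\in T$ has $\pi\delta^1=x^0-\varepsilon\pi\delta^0-x$. Then $\delta=\delta^1+\varepsilon\delta^0$ satisfies

$$\pi\delta=x^0-x,\qquad Dc_E(\zeta)\delta=0,\qquad Dc_i(\zeta)\delta<0\quad(i\in I\cap A(\zeta)).\tag{2}$$

By (1), $\pi$ maps $\ker Dc_E(\zeta)$ onto $\mathbb R^n$. Thus the equations in (2) have full row rank, and $\delta$ extends to a smooth solution of (2) near $\zeta$. A partition of unity gives a smooth vector field satisfying (2) on a neighborhood of $Z$.

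A trajectory starting in $Z$ stays in $Z$, since it preserves the equations and strictly decreases every active inequality. It projects to $x^0+e^{-\tau}(x-x^0)$. By properness it exists for all $\tau\ge0$.

Let $\Sigma\subset M$ be a compact segment containing $x^0$. The flow maps the pair $(Z_\Sigma,Z_{x^0})$ into itself. This pair is compact and semialgebraic, hence triangulable [8, Chap. 8]. So $Z_{x^0}$ is a deformation retract of a neighborhood $O$ in $Z_\Sigma$. For large $\tau$ the flow maps $Z_\Sigma$ into $O$. The identity of the relative homology $H_*(Z_\Sigma,Z_{x^0})$ therefore factors through $H_*(O,Z_{x^0})=0$, and

$$\chi(Z_\Sigma)=\chi(Z_{x^0}).\tag{3}$$

Finally, let $x\ne\bar x$ be an interior point and put $\Sigma=[\bar x,x]$. Every point of $(\bar x,x]$ is interior. By (3), all fibers over this half-open segment have characteristic $\chi_0=\chi(Z_\Sigma)$. Hence

$$\chi_0=\chi(Z_{\bar x})+\chi_0\,\chi((\bar x,x])=1.\qquad\square$$

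We also need the following result from real algebraic geometry.

**Lemma 3.3** (Parusiński and Szafraniec [13]) *Let $V\subset\mathbb R^n\times\mathbb R^N$ be a real algebraic set with compact fibers $V_x$. Then there are finitely many polynomials $P_j$ with $\chi(V_x)=\sum_j\operatorname{sgn}P_j(x)$ for all $x\in\mathbb R^n$.*

The count which ends the next proof is an elementary form of the fan arguments in [1, 5].

**Theorem 3.4** *Consider a proper polynomial lifting of $M_s$ which satisfies MFCQ on $Z$, has no spurious KKT points, and has a unique minimizer for some linear objective. Then it has at least $s+1$ inequalities, regardless of its degree and of its numbers of variables and equations.*

*Proof* The fiber containing the unique minimizer is a single point. By Lemma 3.2, $\chi(Z_x)=1$ on the interior of $M_s$, while $\chi(Z_x)=0$ outside $M_s$.

For $J\subset I$ define the algebraic set

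$$V^J=\{(\zeta,\sigma)\in\mathbb R^{n+p}\times\mathbb R^{I\setminus J}\mid c_{E\cup J}(\zeta)=0,\ \ c_i(\zeta)+\sigma_i^2=0\ (i\in I\setminus J)\}.$$

A point of $Z$ with $a$ active inequalities has preimages in $2^a$ of these sets, and $2^{|I|-a}$ preimages in each of them. Thus the disjoint union of the $V^J$ maps onto $Z$ with exactly $2^{|I|}$ points in every fiber. Lemma 3.3 gives nonzero polynomials $P_j$ with

$$2^{|I|}\chi(Z_x)=\sum_J\chi(V^J_x)=\sum_j\operatorname{sgn}P_j(x).\tag{4}$$

Let the integer $N\ge3$ exceed all their degrees. For $\epsilon\in\{-1,1\}^{s+1}$ and small $\tau>0$ put

$$x^\epsilon=(\epsilon_1\tau^N,\ \epsilon_2\tau^{N^2},\ \dots,\ \epsilon_{s+1}\tau^{N^{s+1}}).$$

Distinct monomials of $P_j$ give distinct powers of $\tau$. So one monomial $x^\alpha$ dominates, and $\operatorname{sgn}P_j(x^\epsilon)=\pm\epsilon^\alpha$, with $\alpha$ and the sign independent of $\epsilon$. The sum of these values over all $\epsilon$ is $0$ or $\pm2^{s+1}$.

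At each $x^\epsilon=(u,t)$ we have $|t|<\frac12u_i^2$ for all $i$. Hence exactly one of these points lies in $M_s$, namely the one with $u<0$ and $t>0$, and it is interior. Summing (4) over all $\epsilon$ shows that $2^{s+1}$ divides $2^{|I|}$. □

**Remark 3.5** The theorem fails for $C^\infty$ liftings. For scalars $u,z$ put

$$\xi(z)=ze^{-1/z^2},\qquad b=\xi(z)-u,\qquad\sigma(b)=\frac{b^3}{1+b^2},$$

with $\xi(0)=0$. The function

$$F(u,z)=\tfrac12(\xi^+)^2-\xi^+b+b^2+\tfrac12\sigma(b)\tanh z$$

is $C^\infty$, satisfies $F\ge\frac12(b^2-|b|)$, and has

$$D_zF=\big(2\xi'-(\xi^+)'\big)b+\tfrac12\xi'\sigma'(b)\tanh z+\frac{\sigma(b)}{2\cosh^2z}.$$

Since $|\sigma'(b)|\le\frac32|b|$, this derivative has the sign of $b$. Where $b=0$, we have $F=\frac12(u^+)^2$ and $D_uF=u^+$. The single inequality $\sum_iF(u_i,z_i)\le t$ is therefore a lifting of $M_s$ with all the other properties in Theorem 3.4.

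We turn to the excess. Here spurious KKT points are allowed.

**Theorem 3.6** *Let $d=m=s$, $g(x,y)=h(u)^{\mathsf T}y-\frac12\|y\|^2-t$ and $v(y)=-y$. Every bounded $C^\infty$ lifting of $M$ which satisfies LICQ on $Z$ has excess at least $s-1$.*

*Proof* Here $\varphi(u)=\frac12\|h(u)^+\|^2$. Let $\Omega=\{u\in[0,1]^s\mid h(u)\le0\}$, and choose a compact $K\subset Z$ with $\pi K=\Omega\times\{0\}$.

The points of $K$ at which $D_wc_{A(\zeta)}(\zeta)$ has dependent rows form a compact set. By LICQ, their $u$-components are not regular. These components form a compact null set, which cannot contain $H$. Choose $u^0\in H$ outside it.

Let $\zeta^0\in K$ lie over $u^0$. We can complete $u$ and the active constraint functions to local coordinates $(u,c_E,b)$, where $b\in\mathbb R^{p+1-|E|}$ and $b(\zeta^0)=0$. In these coordinates $Z$ is given by $c_E=0$ and sign conditions on some components of $b$. Write $t=F(u,b)$ on $\{c_E=0\}$. Then $F(u^0,0)=0$, and locally $F(u,b)\ge\varphi(u)\ge0$ for all admissible $b$. Since

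$$\varphi(u^0+\xi)+\varphi(u^0-\xi)=\tfrac12\|Dh(u^0)\xi\|^2+o(\|\xi\|^2),$$

the matrix $D_u^2F(u^0,0)$ is positive definite.

A point of $K$ near $\zeta^0$ has $F(u,b)=0$, and thus $\nabla_uF(u,b)=0$. By the implicit function theorem, its component $u$ is a smooth function of $b$. If $p+1-|E|<s$, the $u$-components of a neighborhood of $\zeta^0$ in $K$ therefore form a null set. Finitely many such neighborhoods cover all points of $K$ with $u$ close to $u^0$. This is impossible, because $\Omega$ has positive measure in every neighborhood of $u^0$. □

The system $t=\frac12\|h(u)+\gamma\|^2$, $\gamma\ge0$, attains this bound.

## 4 Lower bounds without strict complementarity

We now allow singular Hessians. Following [7, Definition 5.2], a feasible point of LWPC satisfies *LMFCQ* if the following conditions hold there.

1. Some $\xi$ satisfies $D_yv_\ell\,\xi<0$ for all $\ell$ with $v_\ell=0$.
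2. We have $\rho^{\mathsf T}D_y^2\mathcal L\,\rho<0$ for all $\rho\in T\setminus\{0\}$. The cone $T$ is given by $D_yv_\ell\,\rho\le0$ for all $\ell$ with $v_\ell=0$, with equality if also $\gamma_\ell>0$.
3. If $\mathcal L=0$, then $\nabla_x\mathcal L\ne0$.

A dimension count added to the argument of [7, Theorem 5.4] bounds the defect from above.

**Proposition 4.1** *Let Assumption 2.2 hold, and let LMFCQ hold on $\mathcal K$. Then the restriction of LWP to a suitable open neighborhood of $\mathcal K$ satisfies MFCQ and has defect at most $\min\{m,s\}-1$ at every feasible point.*

*Proof* Both properties pass to nearby feasible points, so we consider a point of $\mathcal K$. A linear relation between the active gradients is a triple $(\alpha,\rho,\kappa)$ with

$$\alpha\nabla_x\mathcal L+(D_x\nabla_y\mathcal L)^{\mathsf T}\rho=0,\qquad D_y^2\mathcal L\,\rho=0,\qquad\alpha v+D_yv\,\rho+\kappa=0,\tag{5}$$

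where $\alpha=0$ if $\mathcal L<0$, and $\kappa_\ell=0$ if $\gamma_\ell>0$. By condition 3, $\rho=0$ implies $\alpha=0$ and then $\kappa=0$. So the defect is the dimension of the space $R$ of vectors $\rho$ occurring in such triples. Condition 2 gives $R\cap T=\{0\}$.

If $v_\ell=0$, then $D_yv_\ell\,\rho=-\kappa_\ell$. Hence $\kappa\ge0$ implies $\rho\in T$ and $\rho=0$, which proves MFCQ. Likewise, no nonzero $\rho\in R$ satisfies $D_yv_\ell\,\rho\le0$ for all $\ell$ with $v_\ell=0$.

By condition 1, this excludes $R=\mathbb R^m$. It also excludes $\dim R\ge s$: otherwise some nonzero $\rho\in R$ would be annihilated by $s-1$ rows of $D_yv$, and $\rho$ or $-\rho$ would satisfy the remaining inequality. □

Can another lifting have a smaller defect? The obstruction is unbounded curvature of $\varphi$.

**Definition 4.2** Let $\varphi:\mathbb R^d\to\mathbb R$ be locally Lipschitz and $1\le q\le d$. The set $S_q(\varphi)$ consists of all limits of sequences $(u^j)$ such that $\varphi$ is $C^2$ near each $u^j$ and the $q$th largest eigenvalue of $D^2\varphi(u^j)$ tends to $+\infty$.

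A diagonal argument shows that $S_q(\varphi)$ is closed.

A lifting has an *error bound* at $\bar\zeta\in Z$ if, near $\bar\zeta$, the distance to $Z$ is at most a constant times the constraint violation. For $C^2$ constraints this follows from MFCQ, and also from the constant rank constraint qualification (CRCQ) [2]. The latter requires that $Dc_J$ have constant rank near $\bar\zeta$ for every $J\subset A(\bar\zeta)$, and it is weaker than LICQ.

The next lemma reverses the usual second order upper estimate for optimal value functions, cf. [4]. It shows that each direction of unbounded curvature forces the rank of the active gradients with respect to $w$ to drop.

**Lemma 4.3** *Let $\bar u\in S_q(\varphi)$. Consider a bounded $C^2$ lifting of $\operatorname{epi}\varphi$ with an error bound at all feasible points over $(\bar u,\varphi(\bar u))$.*

*(a) There are such a point $\bar\zeta$ and feasible points $\zeta^j\to\bar\zeta$ with a common active set $A$ such that*

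$$\operatorname{rank}D_wc_A(\bar\zeta)+q\ \le\ \operatorname{rank}Dc_A(\zeta^j)\ \le\ p+1.\tag{6}$$

*(b) If MFCQ with respect to $w$ holds at $\bar\zeta$, then $|I|\ge q+1$ and $p-|E|\ge q$.*

*Proof* Take $u^j\to\bar u$ as in Definition 4.2. The feasible points whose active gradients have rank greater than $p+1$ lie on manifolds $W_J$ of dimension less than $d$. Their $u$-components form a null set, which we avoid by perturbing each $u^j$ slightly.

By boundedness, there are points $\zeta^j$ over $(u^j,\varphi(u^j))$ in a compact subset of $Z$. After passing to a subsequence, they converge to some $\bar\zeta\in Z$, have a common active set $A$, and have a common rank $\mu=\operatorname{rank}Dc_A(\zeta^j)\le p+1$.

Let $R\subset\mathbb R^{p+1}$ be the orthogonal complement of $\ker D_wc_A(\bar\zeta)$, and put $\bar\mu=\dim R$. Then

$$\Lambda_j=\ker Dc_A(\zeta^j)\cap(\mathbb R^d\times R)$$

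has dimension at least $d+\bar\mu-\mu$. Below, $j$ is large, and the constants $C_i$ do not depend on $j$. The maps $D_wc_A(\zeta^j)$ are uniformly injective on $R$, so

$$\|\omega\|\le C_1\|\xi\|\qquad\text{for all }(\xi,\omega)\in\Lambda_j.$$

In particular, $\Lambda_j$ projects injectively onto a subspace $V_j\subset\mathbb R^d$.

Take $(\xi,\omega)\in\Lambda_j$ with $\|\xi\|=1$. For small $|\tau|$, the point $\zeta^j+\tau(\xi,\omega)$ satisfies all constraints outside $A$ and violates those in $A$ by at most $C_2\tau^2$. By the error bound, it lies within $C_3\tau^2$ of a point of $Z$. Since $\varphi(u)\le t$ on $Z$ and $\varphi$ is locally Lipschitz,

$$\varphi(u^j+\tau\xi)\le\varphi(u^j)+\tau\omega_t+C_4\tau^2,$$

where $\omega_t$ is the $t$-component of $\omega$. Adding the inequalities for $\tau$ and $-\tau$, dividing by $\tau^2$ and letting $\tau\to0$ gives

$$\xi^{\mathsf T}D^2\varphi(u^j)\xi\le2C_4.$$

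For large $j$, the space $V_j$ therefore meets the span of $q$ leading eigenvectors of $D^2\varphi(u^j)$ only in zero. Hence $d+\bar\mu-\mu\le d-q$, which proves (a).

Under the assumption of (b), $D_wc_E(\bar\zeta)$ has full row rank. So $|A|\ge\mu>\bar\mu\ge|E|$, and $A$ contains an inequality. The existence of an MFCQ vector shows that its $w$-gradient is independent of those of the equations. Thus $\bar\mu\ge|E|+1$, and (6) yields

$$|E|+1+q\le\mu\le\min\{|E|+|I|,\ p+1\}.\qquad\square$$

A lifting may compensate for a rank drop with respect to $w$ through its derivatives with respect to $u$. Composition with the map $h$ from Lemma 2.4 rules this out.

**Proposition 4.4** *Let $\psi:\mathbb R^d\to\mathbb R$ be locally Lipschitz with $\psi(0)=0$ and $0\in S_q(\psi)$. Put $\varphi=\psi\circ h$, and consider a bounded $C^\infty$ lifting of $\operatorname{epi}\varphi$.*

*(a) CRCQ fails at some feasible point with $t=0$.*

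*(b) If MFCQ holds at all feasible points with $t=0$, then one of them has defect at least $q$. Moreover, $|I|\ge q+1$ and $p-|E|\ge q$.*

*Proof* Let $a^j\to0$ be a sequence for $\psi$ as in Definition 4.2, and let $u^0\in H$. A local inverse of $h$ gives $u^j\to u^0$ with $h(u^j)=a^j$. We have

$$D^2\varphi(u^j)=Dh(u^j)^{\mathsf T}D^2\psi(a^j)Dh(u^j)+\sum_i\partial_i\psi(a^j)\,D^2h_i(u^j).$$

The sum is bounded and $Dh(u^0)$ is nonsingular, so $u^0\in S_q(\varphi)$. Hence $\overline H\subset S_q(\varphi)$.

Since $\overline H$ has positive measure, it contains a regular point $\bar u$ by Lemma 2.3, and $\varphi(\bar u)=0$. Suppose that CRCQ or MFCQ holds at every feasible point over $(\bar u,0)$. Then Lemma 4.3 applies, and regularity turns (6) into

$$\operatorname{rank}Dc_A(\bar\zeta)+q\le\operatorname{rank}Dc_A(\zeta^j)\le|A|.$$

As $A\subset A(\bar\zeta)$, CRCQ fails at $\bar\zeta$, and the defect there is at least $q$. If MFCQ holds at $\bar\zeta$, then by regularity it holds with respect to $w$. Lemma 4.3(b) gives the remaining bounds. □

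It remains to see that LMFCQ permits many directions of unbounded curvature.

**Example 4.5** Let $m,s\ge2$, $k=\min\{m,s\}$ and $d=m$. Define

$$P(y)=\tfrac12\Big(\sum_{i\le k}y_i\Big)^2+\tfrac12\sum_{i>k}y_i^2+\tfrac14\|y\|^4,$$

$$f(x)=t,\qquad g(x,y)=h(u)^{\mathsf T}y-P(y)-t,$$

and

$$v_\ell(y)=\|y\|^2-y_\ell\quad(\ell\le k),\qquad v_\ell(y)=-1\quad(\ell>k).$$

The set $Y$ is compact and contains $0$. For small $\varepsilon>0$, the point $\varepsilon(e_1+\dots+e_k)$ is a Slater point. Thus Assumption 2.2 holds.

Lower level LICQ holds on $Y$. Indeed, suppose that $\sum_\ell\lambda_\ell(2y-e_\ell)=0$, where the sum runs over the active constraints. Multiplication by $y^{\mathsf T}$ gives $\|y\|^2\sum_\ell\lambda_\ell=0$. Hence $(\sum_\ell\lambda_\ell)y=0$, and so $\lambda=0$.

The matrix $D^2P(y)$ is positive definite for $y\ne0$. At $y=0$, every nonzero $\rho\in T$ has $\rho_1,\dots,\rho_k\ge0$, and therefore $\rho^{\mathsf T}D^2P(0)\rho>0$. Moreover, $-D_y^2\mathcal L\succeq D^2P(y)$ and $D_t\mathcal L=-1$. Consequently LMFCQ holds at every feasible point of LWPC. Of the hypotheses of [7, Theorem 4.4], only strict complementarity can fail.

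**Theorem 4.6** *In Example 4.5, every bounded $C^\infty$ lifting violates CRCQ, and hence LICQ, at some global minimizer of the lifted problem. If such a lifting satisfies MFCQ at all global minimizers, then*

1. *its defect at one of them is at least $\min\{m,s\}-1$;*
2. *it has at least $\min\{m,s\}$ inequalities;*
3. *its excess is at least $\min\{m,s\}-1$.*

*Proof* We have $M=\operatorname{epi}(\psi\circ h)$ with

$$\psi(a)=\max_{y\in Y}\big(a^{\mathsf T}y-P(y)\big).\tag{7}$$

This function is Lipschitz and nonnegative, and $\psi(0)=0$. So the global minimizers of the lifted problem are its feasible points with $t=0$.

Near a Slater point $y$, the map $\nabla P$ is a diffeomorphism. Hence $\psi$ is smooth near $a=\nabla P(y)$, with $D^2\psi(a)=D^2P(y)^{-1}$. Let $y$ tend to $0$ through Slater points. Then $a\to0$, and the kernel of $D^2P(0)$ has dimension $k-1$. Thus $0\in S_{k-1}(\psi)$, and Proposition 4.4 applies. □

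Together with Proposition 4.1 this determines the worst case.

**Corollary 4.7** *Fix $m,s\ge1$, and consider all GSIPs, with arbitrary $n$, which satisfy Assumption 2.2 and LMFCQ on $\mathcal K$. The least $\delta$ such that each of them has a bounded $C^\infty$ lifting with MFCQ and defect at most $\delta$ at every feasible point is*

$$\delta=\min\{m,s\}-1.$$

**Remark 4.8** For $s\le m$, one lifting attains all three bounds of Theorem 4.6. It is LWP with $\mathcal L\le0$ replaced by $\mathcal L=0$, which has $s$ inequalities and excess $s-1$.

Indeed, the dual function $\max_y\big(h(u)^{\mathsf T}y-P(y)-\gamma^{\mathsf T}v(y)\big)$ is continuous on $\gamma\ge0$ and has minimum $\varphi(u)$. By the Slater condition it tends to infinity with $\|\gamma\|$, uniformly in $u$. It therefore takes every value $t\ge\varphi(u)$, and we obtain a proper lifting. In (5), $\kappa\ge0$ forces $\rho=0$ whatever the sign of $\alpha$, so MFCQ holds. The defect is at most $\dim\ker D_y^2\mathcal L\le s-1$.

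**Remark 4.9** Theorem 4.6 has no literal analogue for polynomial data. Every closed semialgebraic set is the image of an analytic manifold under a proper analytic map [3, Theorem 0.1]. Writing this map as $x=\Psi(z)$ on a disjoint union of charts gives a bounded lifting with LICQ.

The bounds do persist for polynomial data in two situations. Replace $h(u)$ by $u$ in Example 4.5, so that $M=\operatorname{epi}\psi$, and consider a bounded $C^2$ lifting.

First, regard $u$ as a vector of coefficients and $t$ as the only decision variable. The lifting is then a reformulation rule which depends on the coefficients in a $C^2$ way, as LWP and LWPC do. If the rule satisfies MFCQ for the instance $u=0$, Lemma 4.3 gives all three bounds for that instance.

Second, keep $u$ as a variable, and suppose that the lifting satisfies MFCQ and has no spurious KKT points. A failure of MFCQ with respect to $w$ would give a KKT point for an objective $\nu^{\mathsf T}u$ with $\nu\ne0$. Such an objective has no minimizer on $M$. Hence Lemma 4.3(b) gives bounds 2 and 3.

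## 5 Lower bounds without a second order condition

The excess and the number of inequalities of LWP and LWPC do not depend on $m$. For $s=1$, both have excess one and at most three inequalities. Without condition 2 of LMFCQ, bounded smooth liftings of this size cannot in general satisfy MFCQ.

**Theorem 5.1** *Let $d=m$, $s=1$, $g(x,y)=h(u)^{\mathsf T}y-\frac14\|y\|^4-t$ and $v(y)=\|y\|^2-1$. Among the bounded $C^\infty$ liftings of $M$ which satisfy MFCQ on $Z$, the least excess is $m$ and the least number of inequalities is $m+1$.*

*Proof* With $P(y)=\frac14\|y\|^4$, formula (7) gives $\psi(a)=\frac34\|a\|^{4/3}$ for $\|a\|\le1$. For $0<\|a\|<1$, all eigenvalues of $D^2\psi(a)$ are at least $\frac13\|a\|^{-2/3}$. Thus $0\in S_m(\psi)$, and Proposition 4.4 gives the lower bounds.

For the converse, let $b^0,\dots,b^m$ be the vertices of a simplex containing $Y$. Consider the classical linearization bound

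$$g(x,y)+D_yg(x,y)(b^i-y)\le0,\qquad0\le i\le m,$$

with auxiliary variable $y\in\mathbb R^m$. By concavity, these inequalities imply $x\in M$. If $x\in M$, they hold for the unconstrained maximizer $y$ of $g(x,\cdot)$, which lies in $Y$ because $\|h\|\le1$. So they define a bounded lifting. The direction of increasing $t$ is an MFCQ vector. □

## 6 Lower bounds without lower level convexity

In the last case that we consider, no nondegenerate $C^\infty$ lifting exists at all, bounded or not.

**Example 6.1** Let $G_1,G_2,\dots$ be the bounded gaps of the middle third Cantor set, and let $\theta_j$ be the value of the Cantor function on $G_j$. The $\theta_j$ run through the dyadic rationals in $(0,1)$ and are ordered like the gaps. Choose nonzero smooth functions $\beta_j\ge0$, supported in $G_j$, with $\|\beta_j\|_{C^j}\le2^{-j}$. For $x=(u,t)\in\mathbb R^2$ put

$$g(x,y)=\sum_j(u-\theta_j)\int_0^y\beta_j(\tau)\,d\tau-t,\qquad Y=[0,1].$$

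The function $g$ is $C^\infty$ and affine in $x$. The derivative $D_yg=\sum_j(u-\theta_j)\beta_j(y)$ is nonnegative up to some point and nonpositive afterwards. Hence $g(x,\cdot)$ is quasiconcave on $\mathbb R$. Its maximum over $\mathbb R$ is attained in $Y$, so strong Lagrangian duality holds with $\gamma=0$ (cf. [7, Remark 4.2]). We have $M=\operatorname{epi}\varphi$ with

$$\varphi(u)=\sum_j(u-\theta_j)^+\int_0^1\beta_j(\tau)\,d\tau.$$

This convex Lipschitz function has a kink at every $\theta_j$.

We say that a lifting *admits multipliers* if, for every linear $f$ and at every global minimizer of the lifted problem, the gradient of the objective is a linear combination of the active gradients. No signs are prescribed. This property follows from any constraint qualification for the KKT conditions which holds on $Z$. For complementarity constraints, it already follows if all these minimizers are weakly stationary in the sense of [15].

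**Theorem 6.2** *No $C^\infty$ lifting of the set $M$ from Example 6.1 admits multipliers. For every integer $r\ge1$, the least number $p$ of auxiliary variables in a $C^r$ lifting which admits multipliers is $r+1$.*

*Proof* Consider a $C^r$ lifting which admits multipliers. For $J\subset A\subset E\cup I$, take the set of $\zeta\in Z$ such that $t=\varphi(u)$, $A(\zeta)=A$, and $J$ indexes a basis of the span of the active gradients. This set is locally closed, and hence a countable union of compact sets. The $u$-projections of all these compact sets cover $\mathbb R$. By Baire's theorem, the projection of one of them, say $K\subset W_J$, contains an open interval $\Delta\subset(0,1)$.

A point $\zeta\in K$ with $u=\theta_j$ minimizes $t-\sigma u$ on $Z$ for two different slopes $\sigma$. Hence the gradients of the coordinate functions $u$ and $t$ both lie in the row space of $Dc_J(\zeta)$. Since $Dc_J$ has full row rank on $K$, the points of $K$ with this property form a compact set. Its projection contains all $\theta_j\in\Delta$, and therefore all of $\Delta$.

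Thus $\Delta$ consists of critical values of $u$ on $W_J$. Also $|J|\ge2$, so $\dim W_J\le p$. Sard's theorem now gives $p\ge r+1$. As $r$ is arbitrary, this proves the first assertion as well.

For the converse put $N=r+1$. It suffices to cover $M$ by the images of countably many $C^r$ maps from open cubes of $\mathbb R^N$ into $M$. Placing the cubes disjointly then gives a lifting $x=\Psi(z)$, which satisfies LICQ. The interior of $M$ is a countable union of open squares, so it remains to cover a Lipschitz arc $\Gamma:[0,1]\to\partial M$. We use a construction in the manner of Whitney [19] and Kaufman [11].

Choose $\lambda\in(0,\frac12)$ with $\lambda^r>2^{-N}$. Starting from $Q_0=[0,1]^N$, give each cube $2^N$ children, namely its corner cubes scaled by $\lambda$. Match the cubes of generation $j$ with the $2^{Nj}$ equal subintervals of $[0,1]$, respecting inclusion. Let $x_Q$ be the value of $\Gamma$ at the left endpoint of the interval of $Q$.

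Fix $0<\varepsilon<(1-2\lambda)/4$. Let $\omega_Q:\mathbb R^N\to[0,1]$ be rescaled copies of one smooth function, such that for $Q$ of generation $j$ it equals $1$ within sup-distance $\varepsilon\lambda^j$ of $Q$ and $0$ beyond $2\varepsilon\lambda^j$. The supports in one generation are disjoint. If $Q'$ is the parent of $Q$, then $\omega_{Q'}=1$ on the support of $\omega_Q$. Put

$$\Psi=x_{Q_0}+\sum_{Q\ne Q_0}\omega_Q\,(x_Q-x_{Q'}).$$

Generation $j$ contributes $O((2^{-N}\lambda^{-r})^j)$ in the $C^r$ norm, so $\Psi$ is $C^r$. At each point, every partial sum over generations lies on a segment $[x_{Q'},x_Q]$. Since $M$ is closed and convex, $\Psi$ maps into $M$. Following nested sequences of cubes shows that $\Psi(Q_0)$ contains the whole arc. □

## 7 Conclusions

We have compared the Wolfe liftings of [7] with other liftings in the classes specified above. For $C^\infty$ data, the loss of LICQ without strict complementarity can be caused by the feasible set itself. No bounded $C^\infty$ lifting with MFCQ improves on the worst case defect $\min\{m,s\}-1$. For polynomial liftings as in Theorem 3.4, the number $s+1$ of inequalities cannot be reduced either. Without the second order condition, the size of bounded smooth liftings with MFCQ must grow with $m$. Without lower level convexity, a nondegenerate $C^\infty$ lifting need not exist.

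These are worst case statements and say nothing about generic data. We do not know whether the unique minimizer assumption can be removed from Theorem 3.4, or whether that theorem extends to real analytic liftings.
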